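# The Price of the Safeguard: Sharp Complexity Bounds for an Inertial Projection-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial projection method of Shehu, Gibali and Sagratella for quasi-variational inequalities limits the length of its $k$-th inertial step by a tolerance $\epsilon_k$. We determine how much acceleration this safeguard allows when the problem is smooth convex minimization. For summable tolerances, no choice of the inertial and relaxation parameters improves the worst-case rate of the gradient projection method, even in its leading constant. For nonincreasing $k\epsilon_k$, feasible sets of diameter at most $R$ and stepsizes at most $1/L$, we prove lower and upper bounds that match up to constant factors and an arbitrarily small change of $R$. In particular, for $\epsilon_k=a/(k\sqrt{\ln(ek)})$ the worst-case error after $N$ steps is $N^{-s+o(1)}$ with $s=\max\{1,\,8a^2/(R^2+4a^2)\}$. Slightly larger tolerances give the rate $N^{-2+o(1)}$ and still guarantee strong convergence for quasi-variational inequalities under the original assumptions on the data.

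**Keywords** Quasi-variational inequalities · inertial extrapolation step · safeguard · lower complexity bounds

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C25 · 90C60

## 1 Introduction

This paper concerns the speed of the inertial projection method proposed by Shehu, Gibali and Sagratella [1] for the *Quasi-Variational Inequality* (QVI) problem. Before each projection, the method moves from $x^k$ to $x^k+\theta_k(x^k-x^{k-1})$, where

$$0\le\theta_k\le\bar\theta_k:=\min\Big\{\frac{k-1}{k+\eta-1},\ \frac{\epsilon_k}{\|x^k-x^{k-1}\|}\Big\},\qquad \eta\ge3,\quad\epsilon_k>0, \tag{1}$$

and $\epsilon_k/0=\infty$. Strong convergence is proved in [1, Theorem 3.1] when $\sum\epsilon_k<\infty$. The gain in speed is supported there by experiments.

The two terms in (1) have different origins. The first is Nesterov's coefficient, which on its own gives the rate $O(N^{-2})$ in smooth convex minimization [2–5]. The second is an on-line safeguard of the kind introduced by Alvarez and Attouch [6]. Lorenz and Pock [7, Eq. (27)] proposed a similar combination. We ask how much of the acceleration survives the safeguard.

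To our knowledge, existing results do not answer this question. The rates of Attouch and Cabot [8] require regularity of $\{\theta_k\}$, which (1) does not provide. The non-acceleration theorems in [9–11] treat coefficients fixed in advance, whereas $\bar\theta_k$ depends on the iterates. The general lower bound for first-order methods [12] is only of order $N^{-2}$.

We study the question for QVIs that express the minimization of a smooth convex function over a fixed set, the case for which Nesterov's coefficient was designed. The answer involves the quantity

$$\Phi_N(r):=\max\Big\{N,\ \min_{1\le M\le N}M^2\exp\Big(\frac{2E_{M,N}^2}{r^2}\Big)\Big\},\qquad E_{M,N}:=\sum_{k=M+1}^N\epsilon_k. \tag{2}$$

Our three main results are the following.

1. With summable tolerances, no parameters allowed by (1) improve asymptotically on the worst case of the method without inertia (Theorem 3.1).
2. If $k\epsilon_k$ is nonincreasing, the worst-case error on sets of diameter at most $R$ lies between constant multiples of $1/\Phi_N(r)$ and $1/\Phi_N(r')$, for any $r<R<r'$. The lower bound holds for all parameters allowed by (1). The upper bound is attained by $\theta_k=\bar\theta_k$ without relaxation (Theorems 3.2 and 3.3). For large $\eta$, it extends to unbounded sets (Theorem 3.4).
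3. The convergence theorem of [1] for general QVIs needs only $k\epsilon_k\to0$. For nonincreasing $k\epsilon_k$, its conclusion is compatible with the rate $N^{-2+o(1)}$ in minimization, but not with $O(N^{-2})$ (Section 4).

Three ingredients come from earlier work. The weights $t_k$ in our upper bounds are those of [8]. Separable functions with many scales were used by Gupta, Balakrishnan and Ramdas [13] to produce long gradient paths. Reading off the error along a direction of constant slope follows Drori and Teboulle [14].

Section 2 fixes the setting. Section 3 proves the complexity bounds, Section 4 applies them to the choice of the tolerances, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space, let $\mathcal F:\mathcal H\to\mathcal H$, and let $K(\cdot)$ have nonempty, closed and convex values. The QVI asks for $x^*\in K(x^*)$ with $\langle\mathcal F(x^*),u-x^*\rangle\ge0$ for all $u\in K(x^*)$. For a stepsize $\gamma>0$, put
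$$T(y):=P_{K(y)}(y-\gamma\mathcal F(y)).$$

**Definition 2.1** The data satisfy *condition* (A) if $\mathcal F$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, $\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|$ for all $x,y,z$, and
$$\lambda+\sqrt{1-\mu^2/L^2}<1,\qquad \Big|\gamma-\frac{\mu}{L^2}\Big|<\frac{\sqrt{\mu^2-L^2\lambda(2-\lambda)}}{L^2}.$$

These are the assumptions of [1]. The next fact is contained in [1, Lemma 2.1 and Eq. (24)].

**Lemma 2.1** *Under* (A), *the QVI has a unique solution $x^*$, and there is $\beta<1$ with $\|T(y)-x^*\|\le\beta\|y-x^*\|$ for all $y$.*

**Definition 2.2** The QVI is a *minimization problem* if $K(\cdot)\equiv K$ and $\mathcal F=\nabla f$, where $f:\mathcal H\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitz continuous, $\gamma\le1/L$, and $f$ attains its minimum $f^*$ over $K$ at some point $x^*$.

**Lemma 2.2** *For a minimization problem, all $y\in\mathcal H$ and all $u\in K$,*
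$$2\gamma\,(f(T(y))-f(u))\le\|y-u\|^2-\|T(y)-u\|^2, \tag{3}$$
$$\tfrac12\|T(y)-y\|^2\le\|y-x^*\|^2-\|T(y)-x^*\|^2. \tag{4}$$

Inequality (3) is [3, Lemma 2.3]. Inequality (4) holds because $T$ is a composition of two firmly nonexpansive mappings and is therefore $2/3$-averaged [15]. We also use the following result from [16].

**Lemma 2.3** *Let $u_k\ge0$ and $u_{k+1}\le(1-\omega_k)u_k+\omega_k\zeta_k$, where $\omega_k\in[0,1]$, $\sum\omega_k=\infty$ and $\zeta_k\to0$. Then $u_k\to0$.*

Throughout, we write
$$a_k:=\frac{k-1}{k+\eta-1},\qquad \sigma_k:=k\epsilon_k.$$
The function $\Phi_N$ is nonincreasing, and $N\le\Phi_N(r)\le N^2$.

**Lemma 2.4** *If $\{\sigma_k\}$ is nonincreasing, then $\Phi_N(r)\ge\frac14N^2\exp\big(-r^2/(2\sigma_N^2)\big)$.*

*Proof* Put $u=\ln\frac{N+1}{M+1}$. Then $E_{M,N}\ge\sigma_Nu$ and $M\ge Ne^{-u}/2$. Minimizing $-2u+2\sigma_N^2u^2/r^2$ over $u$ gives the claim. □

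## 3 The Complexity of the Inertial Method

**Algorithm 3.1** ([1]) *Choose $x^0,x^1\in\mathcal H$. For $k\ge1$, compute*
$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kT(y^k).$$

We call a run *admissible* if $\alpha_k\in\,]0,1]$ and (1) holds for all $k$. We call it *maximal* if $\alpha_k=1$ and $\theta_k=\bar\theta_k$ for all $k$.

*Remark 3.1* The parameters of an admissible run may be selected with full knowledge of the problem. Since $\theta_1=0$, the point $x^0$ plays no role. Relaxed iterates may be infeasible, so we evaluate $f$ at $P_K(x^{N+1})$.

### 3.1 Lower bounds

Our examples are posed on boxes. A coordinate that has not yet reached its bound keeps moving, and so it uses up the tolerance. We arrange that enough coordinates are still moving at every step.

**Lemma 3.1** *Let $1\le M\le N$, $0<\delta\le R$, and $b_k=k^2$ for $0\le k\le M$. Suppose that $b_{M+1},\dots,b_N$ and a finite, possibly empty, family of numbers $g_j>0$, $S_j\in\,]0,b_N]$ satisfy*
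$$(b_k-b_{k-1}-1)\Big(\sum_{j:\,S_j\ge b_k}g_j^2\Big)^{1/2}\ge\epsilon_k\quad(M<k\le N),\qquad \sum_jS_j^2g_j^2\le R^2-\delta^2. \tag{5}$$
*Then each of the following holds for some minimization problem on a finite-dimensional box $K$ of diameter at most $R$, some $x^1\in K$, and every admissible run.*

(a) *The function $f$ is linear, and $f(P_K(x^{N+1}))-f^*\ge\delta^2/(4\gamma b_N)$.*

(b) *For a prescribed $\mu\in\,]0,1/(\gamma b_N)]$, the Hessian of $f$ is $\mu I$, and $\|x^{N+1}-x^*\|\ge\delta(1-\gamma\mu b_N)$.*

*Proof* Add a coordinate $j=0$ with $S_0g_0=\delta$. In case (a), take $S_0=2b_N$ and $\mu=0$. In case (b), take $S_0=1/(\gamma\mu)$. Define
$$x^1_j=S_jg_j,\qquad K=\prod_j[0,x_j^1],\qquad f(x)=\frac1\gamma\langle g,x\rangle+\frac\mu2\|x-x^1\|^2.$$
The diameter of $K$ is at most $R$. Since $\gamma\mu S_j\le1$ for all $j$, we have $\nabla f(0)\ge0$, and so $x^*=0$.

We show by induction that there are numbers $0=s_0=s_1\le\dots\le s_{N+1}$ such that, for $1\le k\le N+1$,
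$$s_k\le b_{k-1},\qquad s_k-s_{k-1}\le k-1,\qquad x_j^k=(S_j-s_k)g_j\ \text{ whenever }S_j\ge b_{k-1}.$$
This is clear for $k=1$. Assume it up to some $k\le N$, and put $\hat s=s_k+\theta_k(s_k-s_{k-1})$. If $k\le M$, then $\hat s+1\le(k-1)^2+k\le b_k$. If $k>M$, then
$$\theta_k(s_k-s_{k-1})\Big(\sum_{j:\,S_j\ge b_k}g_j^2\Big)^{1/2}\le\theta_k\|x^k-x^{k-1}\|\le\epsilon_k,$$
and (5) again gives $\hat s+1\le b_k$.

For $S_j\ge b_k$, we have $y_j^k=(S_j-\hat s)g_j$ and
$$\big(y^k-\gamma\nabla f(y^k)\big)_j=\big(S_j-\hat s-(1-\gamma\mu\hat s)\big)g_j\in[0,x_j^1].$$
The projection leaves this coordinate unchanged. Hence $s_{k+1}=\hat s+\alpha_k(1-\gamma\mu\hat s)\in[\hat s,\hat s+1]$ completes the induction.

It follows that $(S_0-b_N)g_0\le x_0^{N+1}\le x_0^1$, which gives (b). In case (a), $f(P_K(x^{N+1}))-f^*\ge g_0x_0^{N+1}/\gamma\ge\delta^2/(4\gamma b_N)$. □

We first treat the tolerances allowed in [1]. No monotonicity is needed here.

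**Theorem 3.1** *Let $\sum\epsilon_k<\infty$, $R>0$ and $\xi\in\,]0,1[$. There is $N_0$ such that, for all $N\ge N_0$ and $\gamma>0$, each of the following holds for some minimization problem on a box $K$ of diameter at most $R$, some $x^1\in K$, and every admissible run.*

(a) *The function $f$ is linear, and $f(P_K(x^{N+1}))-f^*\ge(1-\xi)\dfrac{R^2}{4\gamma N}$.*

(b) *For a prescribed $\mu\in\,]0,1/(2\gamma N)]$, the Hessian of $f$ is $\mu I$, and $\|x^{N+1}-x^*\|\ge(1-\xi)(1-\gamma\mu N)R$.*

*Proof* Fix $\vartheta\in\,]0,1/4[$. Let $I_i=\{k:2^i<k\le2^{i+1}\}$ and $B_i=\sum_{k\in I_i}\epsilon_k$. Choose $m\ge1$ with $\sum_{i\ge m}(3B_i/\vartheta)^2\le\vartheta R^2$, and put $M=2^m$ and $b_M=4^m$. For $i\ge m$ and $k\in I_i$, define
$$\beta_i=\vartheta2^i+4^m2^{(i-m)/2},\qquad g_i=B_i/\beta_i,\qquad b_k=b_{k-1}+1+\epsilon_k/g_i.$$
For $k\in I_i$, we obtain
$$b_k\le4^m+k+\sum_{l=m}^i\beta_l\le(1+2\vartheta)k+5\cdot4^m2^{(i-m)/2}\le3\beta_i/\vartheta.$$
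In particular, $b_N\le(1+3\vartheta)N\le2N$ for all large $N$.

Keep the indices $i\ge m$ with $2^i<N$, and set $S_i=b_{\min\{2^{i+1},N\}}$. Then $S_ig_i\le3B_i/\vartheta$, so (5) holds with $\delta^2=(1-\vartheta)R^2$. In case (b), we also have $1-\gamma\mu b_N\ge(1-3\vartheta)(1-\gamma\mu N)$. Both claims follow from Lemma 3.1 when $\vartheta$ is small. □

*Remark 3.2* The gradient projection method satisfies $f(x^{N+1})-f^*\le R^2/(4\gamma N)$ for $\gamma\le1/L$ [17]. Thus (a) rules out an improvement even of the leading constant.

The problem in (b) satisfies (A) whenever the constants $\mu\le L$, $\lambda$ and $\gamma$ obey the two numerical inequalities of Definition 2.1. For small $\gamma\mu$, about half of the initial distance remains after $\lfloor1/(2\gamma\mu)\rfloor$ steps. Under (A), $1/(2\gamma\mu)>L^2/(4\mu^2)$.

The next bound covers nonsummable tolerances.

**Theorem 3.2** *Let $\{\sigma_k\}$ be nonincreasing and $0<r<R$. There is $c_1>0$, depending only on $r$, $R$ and $\epsilon_1$, with the following property. For all $N\ge1$ and $\gamma>0$, there are a linear function $f$, a box $K$ of dimension at most $N$ and diameter at most $R$, and $x^1\in K$, such that every admissible run satisfies*
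$$f(P_K(x^{N+1}))-f^*\ge\frac{c_1}{\gamma\,\Phi_N(r)}.$$

*Proof* Fix $r<r_1<r_2<R$, and put $\nu=r/r_1$ and $\delta^2=R^2-r_2^2$. Choose $\ell_0\ge1$ and an integer $n\ge1$ with
$$r_1\Big(1+\frac{1+2\ln(3/(1-\nu))}{2\ell_0}\Big)^{1/2}+\frac{\sigma_1}{\sqrt n}\le r_2. \tag{6}$$
Let $M_0$ attain the minimum in (2), and let $M=\min\{N,\max\{M_0,n\}\}$. Then
$$V:=\max\{N,\ M^2\exp(2E_{M,N}^2/r^2)\}\le n^2\Phi_N(r).$$
If $M=N$, apply Lemma 3.1 with the empty family and $b_N=N^2=V$.

Otherwise $n\le M<N$. Put $\ell=\ell_0+\ln(V/M^2)$ and $\rho=r_1/\sqrt{2\ell}$, so that $E_{M,N}\le\nu\rho\ell$. Starting from $b_M=M^2$, define for $M<k\le N$
$$b_k=(b_{k-1}+1)\Big(1+\frac{\epsilon_k}\rho\Big),\qquad m_k=\frac{\rho}{b_{k-1}+1},\qquad S_k=b_k,\qquad g_k^2=m_k^2-m_{k+1}^2,$$
with $m_{N+1}=0$. The first condition in (5) holds with equality.

We now bound $b_N$. The recursion gives
$$b_N\le M^2e^{E_{M,N}/\rho}+\sum_{k=M}^{N-1}e^{E_{k,N}/\rho}.$$
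Let $H_k=\sum_{j=M+1}^k1/j$. Since $\{\sigma_j\}$ is nonincreasing, $E_{k,N}\le E_{M,N}(1-H_k/H_N)$. Therefore
$$\frac{E_{k,N}}{\nu\rho}\le\ell\Big(1-\frac{H_k}{H_N}\Big)\le\max\{\ell,H_N\}-H_k.$$
Put $B=2M^2e^\ell\ge2N$. From $e^{H_N}\le N/M$ and $e^{-H_k}\le(M+1)/(k+1)$, we get $e^{E_{k,N}/\rho}\le(B/(k+1))^\nu$. Hence
$$b_N\le M^2e^\ell+\frac{B^\nu N^{1-\nu}}{1-\nu}\le\frac{3M^2e^\ell}{1-\nu}\le\frac{3e^{\ell_0}n^2}{1-\nu}\,\Phi_N(r). \tag{7}$$

It remains to check the second condition in (5). Since $m_kb_k=\rho+\epsilon_k$, summation by parts gives $\sum S_k^2g_k^2=\sum(\rho+\epsilon_k)^2\chi_k$. Here $\chi_{M+1}=1$, and for $k>M+1$,
$$\chi_k=1-b_{k-1}^2/b_k^2\le\min\{1,\ 2\ln(b_k/b_{k-1})\}.$$
By Minkowski's inequality, (7) and (6),
$$\Big(\sum S_k^2g_k^2\Big)^{1/2}\le\rho\sqrt{1+2\ln(b_N/M^2)}+\frac{\sigma_1}{\sqrt M}\le r_2.$$
Lemma 3.1(a) and (7) finish the proof. □

### 3.2 Matching upper bounds

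Consider the maximal run on a minimization problem. Write $q_k=\|x^k-x^{k-1}\|^2$ and $h_k=\|x^k-x^*\|^2$. For $k\ge2$, put
$$W_k=2\gamma(f(x^k)-f^*)+q_k,\qquad D_k=W_k-W_{k+1}.$$
By (3) with $u=x^k$, and since $\theta_k^2q_k\le\epsilon_k^2$,
$$D_k\ge(1-\theta_k^2)q_k\ge0,\qquad q_k\le D_k+\epsilon_k^2. \tag{8}$$
If $\theta_k<a_k$, then $\theta_k^2q_k=\epsilon_k^2$, so $D_k\ge\epsilon_k^2(\theta_k^{-2}-1)$. Thus every intervention of the safeguard forces a decrease of $W_k$:
$$\theta_k<a_k\quad\Longrightarrow\quad1-\theta_k\le\ln\frac1{\theta_k}\le\frac{D_k}{2\epsilon_k^2}. \tag{9}$$

Fix $N$, and define $t_{N+1}=1$ and $t_k=1+\theta_kt_{k+1}$ for $k\le N$. Backward induction gives
$$0\le t_k-1\le\frac{k-1}{\eta-1}. \tag{10}$$
Put $G_k=\|y^k-x^*\|^2-h_{k+1}$. By (3), $G_k\ge W_{k+1}-q_{k+1}$. Expanding $\|y^k-x^*\|^2$, we find
$$h_{k+1}-h_k=\theta_k(h_k-h_{k-1})+\theta_k(1+\theta_k)q_k-G_k.$$
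Multiplying by $t_{k+1}$ and summing from any $m\ge1$ to $N$ yields
$$h_{N+1}=h_m+\theta_mt_{m+1}(h_m-h_{m-1})+\sum_{k=m}^Nt_{k+1}\big(\theta_k(1+\theta_k)q_k-G_k\big). \tag{11}$$
Finally, set $U_m=0$ and $U_{k+1}=\theta_kU_k+W_{k+1}$. Since $t_{k+1}W_{k+1}=t_{k+1}U_{k+1}-(t_k-1)U_k$,
$$Z:=\sum_{k=m}^Nt_{k+1}W_{k+1}=\sum_{k=m}^NU_{k+1}. \tag{12}$$

**Theorem 3.3** *Let $\{\sigma_k\}$ be nonincreasing, $\eta\ge3$ and $r'>R>0$. There is $c_2$, depending only on $r'$, $R$, $\eta$ and $\{\epsilon_k\}$, with the following property. If the maximal run on a minimization problem satisfies $\|x^k-x^*\|\le R$ for all $k\ge1$, then*
$$f(x^{N+1})-f^*\le\frac{c_2}{\gamma\,\Phi_N(r')}\qquad\text{for all }N\ge1.$$
*In particular, this holds whenever $x^1\in K$ and $K$ has diameter at most $R$.*

*Proof* We have $W_2\le h_1+q_2\le5R^2$. Let $n\ge2$ be an integer, to be chosen below, and put
$$A=5R^2n^2,\qquad\varsigma=\sigma_1/\sqrt A.$$
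Let $M$ be the largest index in $\{1,\dots,N\}$ with $W_{M+1}\le A/M^2$. If $M=N$, then $W_{N+1}\le A/N^2$, which implies all the bounds on $W_{N+1}$ claimed below. We therefore assume $M<N$. Then $M\ge n$ and
$$W_{k+1}>A/k^2,\qquad\epsilon_k\le\varsigma\sqrt{W_{k+1}}\qquad(M<k\le N). \tag{13}$$
We take $m=M+1$ in (11) and (12), and estimate $Z$ from both sides.

*Step 1: an upper bound for $Z$.* For $k>M$, (10) gives $t_{k+1}\le k$, so $t_{k+1}\epsilon_k\le\sigma_n$. Since $|h_m-h_{m-1}|\le2R\sqrt{q_m}$, the second term on the right of (11) is at most $2R\sigma_n$. Using $h_{N+1}\ge0$, $G_k\ge W_{k+1}-q_{k+1}$ and $t_k=1+\theta_kt_{k+1}$, we obtain
$$Z\le R^2+2R\sigma_n+\sum_{k>M}q_k+3\sum_{k=M+1}^Nt_{k+1}\theta_kq_k.$$
By (8), $\sum_{k>M}q_k\le W_{M+1}+\sigma_n^2$. By (13),
$$t_{k+1}\theta_kq_k\le t_{k+1}\epsilon_k\sqrt{W_k}\le\varsigma\,t_{k+1}W_{k+1}+\sigma_n\big(\sqrt{W_k}-\sqrt{W_{k+1}}\big).$$
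Summing and using $W_{M+1}\le5R^2$ gives
$$(1-3\varsigma)Z\le(R+5\sigma_n)^2+W_{M+1}. \tag{14}$$

*Step 2: a lower bound for $Z$.* For $\rho>0$, define the concave functions
$$\phi_k(u)=\int_0^u(4\rho\epsilon_k-z)^+\,dz,\qquad u\ge0.$$
They satisfy
$$0\le\phi_k\le8\rho^2\epsilon_k^2,\qquad u\phi_k'(u)\le4\rho^2\epsilon_k^2,\qquad\phi_k-\phi_{k+1}\le8\rho^2(\epsilon_k^2-\epsilon_{k+1}^2).$$
By concavity,
$$\phi_k(U_{k+1})\ge\phi_k(\theta_kU_k)+W_{k+1}(4\rho\epsilon_k-U_{k+1}).$$
By (9) and $\ln(1/a_k)\le2\eta/k$,
$$\phi_k(U_k)-\phi_k(\theta_kU_k)\le4\rho^2\epsilon_k^2\ln\frac1{\theta_k}\le2\rho^2D_k+\frac{8\rho^2\eta\epsilon_k^2}k.$$
Since $W_{k+1}\le W_k$, these estimates combine to give
$$\frac{\phi_{k+1}(U_{k+1})}{W_{k+1}}-\frac{\phi_k(U_k)}{W_k}\ge4\rho\epsilon_k-U_{k+1}-2\rho^2\frac{D_k}{W_k}-8\rho^2\,\frac{\eta\epsilon_k^2/k+\epsilon_k^2-\epsilon_{k+1}^2}{W_{k+1}}.$$

Define $Q\in[M,N[$ by $W_{N+1}=A/Q^2$, and put $\ell=2\ln(Q/M)$. Then $\sum_{k=M+1}^N D_k/W_k\le\ln(W_{M+1}/W_{N+1})\le\ell$. Summing the last display yields
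$$4\rho E_{M,N}\le Z+2\rho^2(\ell+4J),\qquad J:=\sum_{k=M+1}^N\frac{\eta\epsilon_k^2/k+\epsilon_k^2-\epsilon_{k+1}^2}{W_{k+1}}+\frac{\epsilon_{N+1}^2}{W_{N+1}}. \tag{15}$$

To bound $J$, let $\omega_k=\min\{k,Q\}^2$. For $M<k\le N$, we have $1/W_{k+1}\le\omega_k/A$ and $\omega_k-\omega_{k-1}\le2\omega_k/k$. Comparison with an integral gives $\sum_{k>M}\omega_k/k^3\le(\ell+1)/2$. Summation by parts now shows that
$$J\le\frac1A\Big(\omega_{M+1}\epsilon_{M+1}^2+(\eta+2)\sum_{k>M}\frac{\omega_k\epsilon_k^2}k\Big)\le2\eta\varsigma^2(\ell+1).$$
Optimizing (15) over $\rho$, we obtain $2E_{M,N}^2\le(1+8\eta\varsigma^2)Z(\ell+1)$. Since $W_{N+1}=AM^{-2}e^{-\ell}$,
$$W_{N+1}\le\frac{eA}{M^2}\exp\Big(-\frac{2E_{M,N}^2}{\bar r^2}\Big)\qquad\text{whenever }\ \bar r^2\ge(1+8\eta\varsigma^2)Z. \tag{16}$$

*Step 3: the choice of $n$.* First choose $n$ so that $\varsigma\le1/6$. By (14), $Z\le Z_0:=2(R+5\sigma_1)^2+10R^2$. Since $(N-M)W_{N+1}\le Z$ and $MW_{N+1}\le A$, we have
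$$W_{N+1}\le c_0/N\quad\text{for all }N,\qquad c_0:=Z_0+A. \tag{17}$$

If $\lim\sigma_k>0$, use (16) with $\bar r^2=(1+\eta)Z_0$. The proof of Lemma 2.4 bounds every term of the minimum in (2) from below by a fixed multiple of $N^2$. Hence $W_{N+1}=O(N^{-2})$, which suffices.

If $\sigma_k\to0$, keep the constant $c_0$ and repeat Steps 1 and 2 with a larger $n$. By (14) and (17),
$$(1+8\eta\varsigma^2)Z\le\frac{1+8\eta\varsigma^2}{1-3\varsigma}\Big((R+5\sigma_n)^2+\frac{c_0}n\Big).$$
The right side does not depend on $N$ or on the problem, and it tends to $R^2$ as $n\to\infty$. For a fixed large $n$, we may therefore take $\bar r=r'$ in (16). Together with (17), this gives $W_{N+1}\le\max\{c_0,eA\}/\Phi_N(r')$. □

For large $\eta$, the bound on the iterates is automatic.

**Theorem 3.4** *Let $\{\sigma_k\}$ be nonincreasing and $\eta\ge5000$. The maximal run on any minimization problem satisfies $\|x^k-x^*\|\le\|x^1-x^*\|$ for all $k\ge1$. Hence Theorem 3.3 applies to every closed convex $K$ as soon as $\|x^1-x^*\|\le R$.*

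*Proof* Fix $N$ and take $m=1$ in (11) and (12). Put $\tau_k=k/(1+W_k/\epsilon_k^2)$. We first show that
$$Y:=\sum_{k=2}^Nk\tau_kD_k\le9\eta Z. \tag{18}$$
For real variables $k\ge2$, $\sigma>0$ and $W,U\ge0$, set
$$w=\frac{k^2W}{\sigma^2},\qquad z=\frac w{1+w},\qquad\tau=\frac k{1+w},$$
$$\Psi=\min\{\eta\tau U,\ \tau^2W\},\qquad\Gamma=\sigma^2\ln(1+w)-\frac4\eta\Psi.$$
Since $\Psi\le\sigma^2z\le\sigma^2\ln(1+w)$, we have $\Gamma\ge0$. Let $\Gamma_k$ be the value at $(k,\sigma_k,W_k,U_k)$. We pass from $\Gamma_k$ to $\Gamma_{k+1}$ in five moves. Derivatives of the locally Lipschitz function $\Gamma$ are understood almost everywhere.

1. Replace $U_k$ by $\theta_kU_k$. Then $\Psi$ falls by at most $(1-\theta_k)\Psi$. If $\theta_k=a_k$, then $\Gamma$ rises by at most $4\eta U_k$. Otherwise, by (9) and $\tau w\le k$, it rises by at most $2k\tau_kD_k/\eta$.
2. Replace $W_k$ by $W_{k+1}$. We have $\partial_W\Gamma\ge k\tau-4\tau^2/\eta\ge(1-4/\eta)k\tau$, and $\tau$ is decreasing in $W$. So $\Gamma$ falls by at least $(1-4/\eta)k\tau_kD_k$.
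3. Replace $\sigma_k$ by $\sigma_{k+1}$. Since $\partial_{\sigma^2}\ln\tau=z/\sigma^2$, we have $\partial_{\sigma^2}\Gamma\ge-\ln(1-z)-z-8z^2/\eta\ge0$. So $\Gamma$ does not rise.
4. Replace $k$ by $k+1$. Since $\partial_k\ln\tau\ge-1/k$, we have $\partial_k\Gamma\le2(1+4/\eta)\tau W$, and $\tau\le\frac32\tau_{k+1}$ during this move. So $\Gamma$ rises by at most $4\tau_{k+1}W_{k+1}$.
5. Add $W_{k+1}$ to the last argument. This does not raise $\Gamma$. If $\eta U_{k+1}\le\tau_{k+1}W_{k+1}$, then $\Gamma$ falls by $4\tau_{k+1}W_{k+1}$, which cancels move 4. Otherwise the rise in move 4 was at most $4\eta U_{k+1}$.

Altogether,
$$\Gamma_{k+1}\le\Gamma_k-(1-6/\eta)k\tau_kD_k+4\eta(U_k+U_{k+1}).$$
As $\Gamma_2\le4W_2\le4Z$, summation gives $(1-6/\eta)Y\le(8\eta+4)Z$, and (18) follows.

Now put $\pi_k=\theta_k^2q_k$. By Young's inequality and (4), $q_{k+1}\le3\pi_k+3G_k$, so $W_{k+1}\le3\pi_k+4G_k$. By (8), $\theta_k(1+\theta_k)q_k\le2\pi_k+\theta_kD_k$ for $k\ge2$. Since $\theta_1=0$, identity (11) yields
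$$4(h_{N+1}-h_1)\le-\frac Z2+\sum_{k=2}^Nt_{k+1}\Big[\big(11\pi_k-\tfrac12W_{k+1}\big)^++4\theta_kD_k\Big].$$

If $D_k\ge\epsilon_k^2$, then $\pi_k\le2\theta_kD_k$ by (8). If $D_k<\epsilon_k^2$ and the positive part is nonzero, then $W_k\le23\epsilon_k^2$, so $k\le24\tau_k$. In that case (8) and (10) give
$$t_{k+1}\pi_k\le\theta_kt_{k+1}\frac{a_k}{1-a_k}D_k\le\frac{24\,k\tau_kD_k}{\eta(\eta-1)}.$$
Moreover, by (10),
$$\sum_{k=2}^N\theta_kt_{k+1}D_k\le\frac1{\eta-1}\sum_{k=2}^NW_k\le\frac Z{\eta-1}.$$
Using (18), we conclude that
$$4(h_{N+1}-h_1)\le\Big(-\frac12+\frac{26+264\cdot9}{\eta-1}\Big)Z\le0.\qquad\square$$

*Remark 3.3* The number 5000 has not been optimized. A maximal run for a larger $\eta$ is admissible for a smaller one. So for every $\eta\ge3$, an explicit admissible run attains the bound of Theorem 3.3 on unbounded sets as well.

## 4 The Choice of the Tolerances

Fix $\eta\ge3$ and $\gamma\le1/L$. Let $\mathcal E_N(R)$ be the supremum of $f(x^{N+1})-f^*$ over the maximal runs on all minimization problems, in any dimension, with $x^1\in K$ and $\operatorname{diam}K\le R$.

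**Corollary 4.1** *Let $\{k\epsilon_k\}$ be nonincreasing.*

(a) *We have $\mathcal E_N(R)=\Theta(N^{-1})$ for every $R>0$ if and only if $k\epsilon_k\sqrt{\ln k}\to0$.*

(b) *For each $R>0$, we have $\mathcal E_N(R)=O(N^{-2})$ if and only if $\lim k\epsilon_k>0$.*

(c) *For $\epsilon_k=a/(k\ln^p(ek))$ with $a>0$, the error is given by Table 1.*

**Table 1** Worst-case error for $\epsilon_k=a/(k\ln^p(ek))$. The lower estimates hold for all admissible runs.

| Parameters | $\mathcal E_N(R)$ |
|---|---|
| $p>1/2$ | $\Theta(N^{-1})$ |
| $p=1/2,\ a<R/2$ | $\Theta(N^{-1})$ |
| $p=1/2,\ a\ge R/2$ | $N^{-8a^2/(R^2+4a^2)+o(1)}$ |
| $0<p<1/2$ | $N^{-2}\exp\big((1+o(1))\frac{R^2}{2a^2}\ln^{2p}N\big)$ |
| $p=0$ | $\Theta(N^{-2})$ |

*Proof* By Theorems 3.2 and 3.3, it suffices to estimate $\Phi_N$.

(a) If $\sigma_k\sqrt{\ln k}\to0$, then $E_{1,N}=o(\sqrt{\ln N})$, so $\Phi_N(r)=N$ for large $N$. Otherwise there is $c>0$ with $\sigma_N^2\ln N\ge c^2$ for infinitely many $N$. For these $N$, Lemma 2.4 gives $\Phi_N(c)\ge N^{3/2}/4$. So the rate $\Theta(N^{-1})$ fails for $R<c$.

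(b) Sufficiency follows from Lemma 2.4. If $\sigma_k\to0$, take $M=\lceil\vartheta N\rceil$ with fixed $\vartheta\in\,]0,1[$. Then $E_{M,N}\to0$, so $\limsup\Phi_N(r)/N^2\le\vartheta^2$. Hence $\Phi_N(r)=o(N^2)$.

(c) The first and last rows follow from (a), (b) and $\Phi_N\le N^2$. For $p=1/2$, we have $E_{M,N}=2a(\sqrt{\ln N}-\sqrt{\ln M})+O(1)$, uniformly in $M$. The logarithm of the minimum in (2), divided by $\ln N$, therefore tends to
$$\min_{0\le u\le1}\Big(2u^2+\frac{8a^2}{r^2}(1-u)^2\Big)=\frac{8a^2}{r^2+4a^2}.$$
This is less than 1 exactly when $2a<r$. Taking $r$ and $r'$ close to $R$ gives the second and third rows.

For $0<p<1/2$, take $M=\lceil N\exp(-r^2/(2\sigma_N^2))\rceil$. Then $\sigma_M/\sigma_N\to1$ and $E_{M,N}\le\sigma_M\ln(N/M)$. Together with Lemma 2.4, this gives
$$\Phi_N(r)=N^2\exp\big(-(1+o(1))\,r^2/(2\sigma_N^2)\big).$$
Letting $r,r'\to R$ gives the fourth row. □

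In Table 1, summability means $p>1$, so all the accelerating tolerances lie outside the scope of [1]. We now return to general QVIs and show that those with $p>0$ can still be used.

**Theorem 4.1** (a) *Assume* (A) *and $k\epsilon_k\to0$. Then every admissible run with $\sum\alpha_k=\infty$ converges strongly to the solution of the QVI.*

(b) *If $\inf k\epsilon_k>0$, there are a problem in $\mathbb R$ satisfying* (A) *and a nonconvergent admissible run with $\theta_k=\bar\theta_k$ and $\sum\alpha_k=\infty$.*

*Proof* (a) Translate so that $x^*=0$. The weights $t_k$ of Section 3.2 are nondecreasing in $N$. Their limits, again denoted by $t_k$, satisfy $t_k=1+\theta_kt_{k+1}$ and (10). Put
$$z^k=x^k+(t_k-1)(x^k-x^{k-1}),\qquad d^k=T(y^k)-y^k,\qquad\zeta_k=t_{k+1}\epsilon_k\to0.$$
Then $\|z^k-x^k\|\le\zeta_k$, $\|z^k-y^k\|\le\zeta_k$ and $z^{k+1}=z^k+t_{k+1}\alpha_kd^k$. Subtracting $x^{k+1}=y^k+\alpha_kd^k$ gives
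$$(t_{k+1}-1)\alpha_k\|d^k\|\le\zeta_k+\zeta_{k+1}.$$

Let $\omega_k=\min\{1,t_{k+1}\alpha_k\}\ge\alpha_k$. The vector $z^{k+1}-z^k-\omega_kd^k$ vanishes unless $\omega_k=1$, so its norm is at most $\omega_k(\zeta_k+\zeta_{k+1})$. Also
$$z^k+\omega_kd^k=(1-\omega_k)z^k+\omega_k\big(T(y^k)+z^k-y^k\big).$$
By Lemma 2.1,
$$\|z^{k+1}\|\le\big(1-\omega_k(1-\beta)\big)\|z^k\|+\omega_k(3\zeta_k+\zeta_{k+1}).$$
Lemma 2.3 gives $z^k\to0$, and hence $x^k\to0$.

(b) Take $K\equiv\mathbb R$, $\mathcal F(x)=x$ and $\gamma=1$, so that $x^{k+1}=(1-\alpha_k)y^k$. Let $\sigma=\inf\sigma_k$ and $\delta=\sigma e^{-\eta}/4$. The inertial term is the projection of $a_k(x^k-x^{k-1})$ onto $[-\epsilon_k,\epsilon_k]$. So each iterate depends continuously on the preceding relaxation parameters.

Suppose that $|x^n|>\delta$ for some $n\ge2e^\eta$. Set $\alpha_n=1$ and, provisionally, $\alpha_k=0$ for $n<k\le2n$. Then $x^{n+1}=0$ and $|x^{n+1}-x^n|\ge\sigma/(2n)$. The next $n$ increments have the same sign. Since $\epsilon_k\ge\sigma/(2n)$ and $a_k\ge e^{-\eta/n}$ in this range, each has modulus at least $\sigma e^{-\eta}/(2n)$. Thus $|x^{2n+1}|\ge2\delta$. By continuity, $|x^{2n+1}|>\delta$ still holds when the zero parameters are replaced by small positive ones.

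Start from $x^0=x^1=2\delta$, and use small positive $\alpha_k$ to get $|x^{n_1}|>\delta$ at $n_1=\lceil2e^\eta\rceil$. Repeat the construction with $n_{i+1}=2n_i+1$. Then $\alpha_{n_i}=1$, $|x^{n_i}|>\delta$ and $x^{n_i+1}=0$ for all $i$. □

*Remark 4.1* For nonincreasing $k\epsilon_k$, Corollary 4.1(b) and Theorem 4.1 give an exact alternative. Either the conclusion of [1, Theorem 3.1] holds for all data and relaxation sequences allowed there, or $\mathcal E_N(R)=O(N^{-2})$, but never both.

## 5 Conclusions

With summable tolerances, rule (1) gives no asymptotic worst-case advantage over gradient projection in smooth convex minimization. For nonincreasing $k\epsilon_k$, the attainable rate is described by (2). Acceleration begins at the scale $\epsilon_k\approx R/(2k\sqrt{\ln k})$. The choice $\epsilon_k=a/(k\ln^p(ek))$ with $0<p<1/2$ nearly recovers Nesterov's rate and keeps the convergence guarantee for QVIs.

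The accelerated rates are proved for minimization problems only. We have not treated the rate for increasing $k\epsilon_k$, and we do not know whether Theorem 3.4 holds for all $\eta\ge3$.
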